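# Sharpening vs Learning: Random-Reward GRPO Can Approach Bayes Accuracy on Unseen Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a language model on coin-flip rewards sometimes raises its held-out accuracy. The usual explanation is *sharpening*: training concentrates on answers that the base model already prefers. We prove that random rewards can do much more. We analyze Group Relative Policy Optimization (GRPO) for high-dimensional log-linear policies, with any fixed vocabulary, response length and group size. A confident policy follows the gradient flow of an explicit *free energy*, in which all hyperparameters enter through one number $\kappa$. This number is negative without clipping and can be arbitrarily large with it. As a consequence, random rewards can carry a model from barely above chance to near-Bayes accuracy on unseen prompts, far beyond its initial pass@$k$. The number of prompts needed is linear in the dimension. We also find the exact threshold that separates base models that improve from those that collapse, and show that entropy decays with the same exponent on both sides.

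## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) is meant to learn from a verifier. Yet Shao et al. (2025) found that GRPO can improve mathematical accuracy when the verifier is replaced by a coin, and they attributed this to clipping, which amplifies likely responses. Chen et al. (2025) observed such gains in several model families. They argued that clipping lowers entropy but supplies no learning signal, and that stronger models benefit more. Mao et al. (2026) observed large gains on synthetic problems. They left open whether training extracts information from the prompts or merely improves decoding.

Existing analyses cannot decide this. They mostly treat a single update, or give each prompt its own parameters. The gains, however, accumulate over many updates and are measured on *different prompts*, where a tabular policy never changes.

In this paper we follow the entire training trajectory of a policy with shared parameters. Every prompt is used once, so neither memorization nor contamination can play a role.

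**Contributions.** Chen et al. ask (i) when random rewards improve performance, (ii) whether clipping provides a learning signal, and (iii) whether entropy determines performance. We answer all three within our model.

1. We derive the objective that random-reward GRPO implicitly minimizes (Theorem 4.2). It trades the density of near-ties between the two best tokens against the weight placed on noise features.
2. We show that clipping controls the sign of this trade-off (Theorem 3.2). With clipping, random rewards can bring every confident, better-than-chance base model arbitrarily close to Bayes accuracy on a Gaussian task (Theorem 5.2).
3. We give an exact criterion for improvement (Theorem 5.1). It yields a sharp threshold in base accuracy (Corollary 5.3), which the decay exponent of the entropy does not detect.

Proofs are in Appendix B, and related work is discussed in Appendix A.

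## 2 Preliminaries and Technical Background

### 2.1 Policies with Shared Parameters

A response has $L$ tokens from a vocabulary of size $K\ge2$. A history $h$ is a prompt followed by a partial response. The policy is
$$\pi_\theta(a\mid h)\propto\exp\langle\theta,\phi(h,a)\rangle,\qquad \phi(h,a)=(\xi_a(h),g_a(h))\in\mathbb R^{d_0}\times\mathbb R^{d-d_0}.$$
Each history has a correct token $y^\star(h)$. A response is correct if all its tokens are.

**Definition 2.1 (Task).** The triples $(\xi,y^\star,g)$ are i.i.d. across histories and prompts, and satisfy the following.

- The noise features $g_1,\dots,g_K$ are independent standard Gaussian vectors, independent of $(\xi,y^\star)$.
- The structured features are $\xi_a=\zeta_a+\nu\gamma_a$ with $\nu\in(0,1]$. Here the $\gamma_a$ are independent standard Gaussian vectors, independent of $\zeta$, and $\zeta$ has finite moments of all orders.

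The joint law of $(\zeta,\gamma,y^\star)$ is otherwise arbitrary. We take it to be invariant under permutations of the tokens, which loses nothing because tokens can be relabeled at random.

Write $\theta=(m,\theta^\perp)$ with $m\in\mathbb R^{d_0}$, and set
$$R=\|\theta\|,\qquad u=m/R.$$
The vector $u$ determines greedy accuracy. The scale $R$ is an inverse temperature, and we call a policy *confident* when $R$ is large. Rescaling makes any base model confident without changing its greedy responses.

Throughout, $d\to\infty$ with everything else fixed. Constants may depend on the task and the hyperparameters, but not on $d$, $u$ or $R$ unless stated.

### 2.2 GRPO with Random Rewards

Each step of GRPO (Shao et al., 2024) draws $B$ fresh prompts and $G\ge2$ rollouts per prompt from $\pi_{\rm old}$. Rewards are independent $\mathrm{Bernoulli}(\frac12)$ variables. The advantage $A_i$ is the reward minus the group mean, divided by the population standard deviation of the group. It is zero if all rewards agree. Thus $\sum_iA_i=0$ and $\sum_iA_i^2\le G$.

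The objective is $J=\sum_hJ_h$, summed over visited histories, where
$$J_h(\theta)=\frac1G\sum_{i\text{ visits }h}\min\{r_iA_i,\ \mathrm{clip}(r_i,1-\varepsilon,1+\varepsilon)A_i\}-\beta\,\mathrm{KL}\big(\pi_\theta(\cdot\mid h)\,\|\,\pi_{\rm old}(\cdot\mid h)\big).\tag{1}$$
Here $r_i$ is the ratio $\pi_\theta/\pi_{\rm old}$ for the token that rollout $i$ chose at $h$. We take $\varepsilon\in(0,1)$ and $\beta\ge0$, so training without a KL term is included.

The inner loop is gradient ascent on this batch, in continuous time. Starting at $\theta_{\rm old}$, it runs $\dot\theta\in d^{-1}\partial J(\theta)$ for time $T>0$, where $\partial$ denotes the superdifferential. The factor $1/d$ offsets $\|\phi\|^2\approx d$.

*Unclipped* training replaces the minimum in (1) by $r_iA_i$. In that case only, we assume $T\le\frac14$, which keeps the updates bounded.

### 2.3 Accuracy and Policy Entropy

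At a fresh history the logits have the law of $RX^u$, where
$$X^u_a=\langle u,\xi_a\rangle+\sqrt{1-|u|^2}\,\bar g_a,\qquad \bar g\sim N(0,I_K).$$
The greedy token accuracy is $\alpha(u)=\Pr(\arg\max_aX^u_a=y^\star)$, so $\alpha(0)=1/K$. The *tie density* $\rho(u)$ is the density at $0^+$ of the gap between the two largest coordinates of $X^u$. It does not involve $y^\star$.

**Lemma 2.2.** *The function $\rho$ is smooth and positive on $|u|\le1$. For $R\ge1$, the pass@$k$ and the mean response entropy $\mathcal H$ on unseen prompts satisfy*
$$\text{pass@}k=\alpha(u)^L+O(k/R),\qquad \mathcal H=\frac{\pi^2L}{6}\,\frac{\rho(u)}{R}+O(R^{-2}).$$

A confident model therefore gains almost nothing from lowering its temperature or from selecting among $k\ll R$ of its samples. A substantial gain requires a change in $u$.

## 3 Clipping and the Learning Signal

The algorithm will enter our results only through the following two-token experiment.

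**Definition 3.1 (Gain).** Take one history with two tokens and logits $(\delta,0)$, visited by all $G$ rollouts. Run the gradient flow of (1) directly on the two logits for time $T$. Let $D_\delta$ be the resulting change in their difference. The *gain* is
$$\kappa=\frac{2\int_0^\infty\delta\,\mathbb E[D_\delta]\,d\delta}{\int_0^\infty\mathbb E[D_\delta^2]\,d\delta}.$$

The numerator measures the mean push away from a tie, and the denominator measures the accompanying noise. The gain depends only on $(G,\varepsilon,\beta,T)$. Put $\lambda_+=-\log(1-\varepsilon)$ and $\lambda_-=\log(1+\varepsilon)$, so that $\lambda_+>\lambda_-$.

**Theorem 3.2.** *The gain is finite and has the following properties.*

1. *Without clipping, $\kappa<0$.*
2. *With clipping, for every $G$, $\varepsilon$ and $\beta>0$, we have $\kappa>0$ for all large $T$.*
3. *With clipping, fix $G$. Either fix $\varepsilon$ and take $T$ large enough, or fix $T$ and take $\varepsilon$ small enough. Then $\kappa/\log\beta$ tends to a positive limit as $\beta\to\infty$.*
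4. *With clipping, $\beta=0$ and $T=G^{3/4}$,*
$$\lim_{G\to\infty}\frac{\kappa}{\log G}=\frac{\lambda_+-\lambda_-}{2(\lambda_+^2+\lambda_-^2)}>0.$$

**Remark 3.3.** Clipping permits equal changes of *probability* toward and away from a tie. The change away from the tie is the larger one in *logit*, so symmetric rewards produce a net drift. Part 2 covers inner loops that approach a mirror-descent step, the update model of Chen et al. The constant in part 4 is about $0.246$ at $\varepsilon=0.2$ and $0.249$ at $\varepsilon=0.1$. In that regime the presence of clipping matters far more than its width.

## 4 Training Dynamics and Policy Entropy

Let $(u_n,R_n)$ be the state after $n$ steps, started from fixed values $R_0>0$ and $|u_0|<1$.

**Theorem 4.1.** *There is a deterministic $C^1$ curve $(u(t),R(t))_{t\ge0}$ such that, for every $t_0$,*
$$\max_{n\le t_0d}\big|(u_n,R_n)-(u(n/d),R(n/d))\big|\to0\quad\text{in probability as }d\to\infty.$$

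Our main structural result identifies this curve. Define the *free energy*
$$F(u)=\kappa\log\rho(u)-\tfrac12\log(1-|u|^2).\tag{2}$$
Change time by $d\tau/dt=c_0\rho(u)/R^3$, where $c_0=\frac{BL}4\int_0^\infty\mathbb E[D_\delta^2]\,d\delta$.

**Theorem 4.2 (Implicit objective).** *For every task, whenever $R\ge1$,*
$$\frac{du}{d\tau}=-(I-uu^\top)\nabla F(u)+O(|u|/R),\qquad \frac{d\log R}{d\tau}=1+\kappa+O(1/R).\tag{3}$$
*If $\kappa>-1$, there is an $R_\star$, independent of $u_0$, such that the following hold for all $R_0\ge R_\star$.*

1. *As $t\to\infty$, $R(t)=\Theta(t^{1/3})$ and $\mathcal H(t)=\Theta(t^{-1/3})$.*
2. *Every limit point of $u(t)$ is a critical point of $F$ in the open unit ball.*
3. *Suppose that the flow (3) without its error terms takes $u_0$ to an isolated critical point $u^\star$ that is a strict local minimum of $F$. Then $u(t)\to u^\star$ whenever $R_0$ is large enough.*
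4. *If also $\kappa\le0$, then $u(t)\to0$, so token accuracy tends to $1/K$.*

**Remark 4.3.** By Lemma 2.2, $\rho$ is proportional to the entropy with the temperature factored out. For $\kappa>0$, random-reward training therefore minimizes entropy over *directions*, moving decision boundaries into regions with few examples. The second term of (2) accounts for noise accumulating in $\theta^\perp$. The fall of $\mathcal H$ to zero comes from the growth of $R$, which has no effect on greedy accuracy.

**Remark 4.4.** No update occurs when all rollouts are greedy, so clipping is active in only an $O(1/R)$ fraction of steps. The clipping correction is then negligible beside the raw surrogate, as in the Law of Clipping of Chen et al. Nevertheless, removing clipping turns a positive $\kappa$ negative. Comparing the magnitudes of the two terms does not reveal which one drives training.

## 5 Model Strength: Which Base Models Improve?

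The *planted task* has $d_0=1$, a uniform $y^\star$, and
$$\xi_a=\mu\mathbf 1\{a=y^\star\}+\nu\gamma_a,\qquad\mu>0.$$
For $u\in[0,1)$, set $w=\mu u/\sqrt{1-(1-\nu^2)u^2}$. The token accuracy is the increasing function
$$\mathsf A(w)=\Pr\big(w+\bar g_1>\max_{a>1}\bar g_a\big).$$
The best predictor of $y^\star(h)$ from the features at $h$ is $\arg\max_a\xi_a$. Its accuracy, the *Bayes accuracy*, is $\mathsf A(\mu/\nu)$. Define
$$\chi(w)=\frac{\mathsf A'(w)}{\int_w^\infty x\,\mathsf A'(x)\,dx},\qquad \Gamma(w)=\Big(1-\frac{\nu^2w^2}{\mu^2}\Big)\Big[\chi(w)\big(\mu^2+(1-\nu^2)w^2\big)-(1-\nu^2)\Big].$$

**Theorem 5.1 (Criterion for improvement).** *On the planted task, for $u>0$ and $R\ge1$,*
$$\frac{d\log u}{d\tau}=\kappa\,\Gamma(w)-1+O(1/R).\tag{4}$$
*Let $\kappa>-1$ and $w_0>0$.*

- *If $\kappa\Gamma(w_0)>1$, let $w_\infty$ be the nearest root of $\kappa\Gamma=1$ above $w_0$.*
- *If $\kappa\Gamma(w_0)<1$, let $w_\infty$ be the nearest positive root below $w_0$, or $0$ if there is none.*

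*If $w_\infty$ is zero or a simple root, then $w(t)\to w_\infty$ for all large $R_0$.*

The criterion separates the algorithm, through $\kappa$, from the task and the model, through $\Gamma(w)$. Combining it with Theorem 3.2 gives our learning guarantee.

**Theorem 5.2 (Random rewards approach Bayes accuracy).** *Take the planted task with $\nu=1$. Fix any $K,L,B,\mu$ and any $\eta>0$. There is a $\kappa_0$ such that, for all hyperparameters with $\kappa\ge\kappa_0$, there is an $R_\star$ with the following property.*

*For every base model with $\alpha(u_0)>1/K$ and $R_0\ge R_\star$, and every sufficiently large fixed $t$, the policy after $\lfloor td\rfloor$ steps has*
$$\text{pass@}1\ \ge\ \mathsf A(\mu)^L-\eta$$
*on unseen prompts, with probability tending to one as $d\to\infty$.*

*Such hyperparameters exist with $\beta=0$ for every $\varepsilon$. They also exist with $T\le\frac14$ for every $G$. In the latter case, if clipping is switched off and nothing else is changed, $\alpha(u(t))$ strictly decreases whenever $R(t)\ge R_\star$.*

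For example, fix any $k$, and take $\mu$ large, then $u_0$ small, then $R_0$ large. The base model has pass@$k$ at most $K^{-L}+\eta$, while the trained model has pass@$1$ at least $1-2\eta$. Training corrects prompts on which the base model was confidently wrong. The information comes from the feature distribution of the training prompts.

For two tokens the solution is explicit. Put $x=w^2/2$. The accuracy is then $\mathcal N(\sqrt x)$, where $\mathcal N$ is the standard normal distribution function.

**Corollary 5.3 (Plateau and threshold).** *Let $K=2$, $\kappa>0$ and $u_0>0$, and let $R_0$ be large.*

1. *If $\nu=1$, then $x(t)\to\max\{\mu^2/2-1/\kappa,\,0\}$, whatever the base accuracy.*
2. *Let $\mu^2=2(1-\nu^2)$, so that $\phi(h,1)-\phi(h,2)$ has isotropic covariance. Set $\kappa_c=4\nu^2/(1-\nu^2)^2$. If $\kappa<\kappa_c$, then $x(t)\to0$. If $\kappa>\kappa_c$, then*
$$x(t)\to\begin{cases}0,&x_0<x_-,\\ x_+,&x_0>x_-,\end{cases}\qquad x_\pm=\frac{1-\nu^2\pm\sqrt{(1-\nu^2)^2-4\nu^2/\kappa}}{2\nu^2}.$$

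In part 2, take $\nu^2=1/5$ and $\kappa=2$. Models below about $81.1\%$ accuracy fall to $50\%$. Models above that level converge to about $96.4\%$, against a Bayes accuracy of $97.7\%$. Entropy decays like $t^{-1/3}$ in both cases.

Chen et al. also report the opposite effect of clipping: unclipped runs that gain accuracy and entropy, and clipped runs that lose both. The same flow produces this when the base model relies on an irrelevant feature of high variance.

**Proposition 5.4.** *Let $K=d_0=2$. Let the $\xi_a$ be independent $N(0,\mathrm{diag}(1,\Lambda))$ with $\Lambda>1$, and let $y^\star=\arg\max_a\xi_{a,1}$. Fix $u$ with $u_1>0$, and put $s^2=1+(\Lambda-1)u_2^2$, $f=1-s^{-2}$ and $c=u_1/s$. Then $\alpha=\frac12+\frac1\pi\arcsin c$, and as $R\to\infty$,*
$$\frac{d\log c}{d\tau}\to-(1-f)(1+\kappa\Lambda f),\qquad \frac{d\log\mathcal H}{d\tau}\to-(1-f)(1+\kappa+\kappa\Lambda f).$$

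Both quantities fall if $\kappa>0$. Without clipping, both rise once $\Lambda f>1/|\kappa|$, because training removes weight from the irrelevant feature. When $-1<\kappa<0$, this improvement is temporary by Theorem 4.2.

## 6 Conclusion

We return to the three questions of §1. First, random rewards can improve held-out accuracy almost to the Bayes level, and Theorem 5.1 determines which base models improve on the planted task. Second, clipping does provide a learning signal, and it is the only source of positive gain in our model. Third, entropy does not determine performance, since it collapses with the same exponent whether the model learns or forgets.

These conclusions concern log-linear policies with fixed features, independent across histories, trained by a gradient-flow inner loop. They are asymptotic in $d$, require a confident base model, and have constants that we have not estimated. The agreement with language-model experiments is qualitative. Learned features and adaptive optimizers remain open.

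## A Related Works

**Random rewards and clipping.** The idea that clipping biases random-reward training toward likely tokens is due to Shao et al. (2025). Chen et al. (2025) and Park et al. (2025) analyze its one-step effect on the entropy of tabular policies. Rad et al. (2026) study a bandit mean-field limit in which a chance-level verifier is neutral. Clay et al. (2026) and Mao et al. (2026) show experimentally that the outcome depends on the prompt distribution and the base model. To our knowledge, no earlier work proves that random rewards can improve accuracy on unseen prompts beyond sharpening.

**Sharpening and self-training.** Huang et al. (2025) formalize self-improvement as sharpening. He et al. (2026) prove convergence to the initial majority answer under majority rewards, given a stability assumption. Ding (2026) studies coupling between tasks under such rewards. Entropy minimization and low-density separation are classical principles of semi-supervised learning (Grandvalet and Bengio, 2004; Chapelle and Zien, 2005). Explicit self-training is known to improve classifiers on mixture models (Oymak and Gulcu, 2020; Frei et al., 2021). Those algorithms reward agreement with the model by design. We show that clipped GRPO acquires such an objective from rewards that are independent of everything else.

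**High-dimensional dynamics.** The reduction in Theorem 4.1 follows a standard method (Saad and Solla, 1995; Ben Arous et al., 2022). Wang and Lu (2017) found thresholds in the initial overlap for online independent component analysis, similar in form to Corollary 5.3.

## B Theoretical Analysis

### B.1 Setup and Missing Proofs in §2

Each summand of (1) is smooth or a minimum of two smooth functions. Hence $J$ is locally semiconcave, and for a fixed batch it is bounded above. The ascent flow $\dot x\in\partial J(x)$ of such a function is unique, exists for all time, and satisfies $\int_0^s|\dot x|^2=J(x(s))-J(x(0))$ (Brézis, 1973). In particular,
$$|x(s)-x(0)|^2\le s\,[J(x(s))-J(x(0))].\tag{5}$$

Consider one history with token distribution $p$ and $n$ visitors, whose advantages have the law of $(A_1,\dots,A_n)$. In terms of the logit shift $\Delta\in\mathbb R^K$, the ratios are $r(a)=e^{\Delta_a}/\sum_cp_ce^{\Delta_c}$, and the KL divergence is $\sum_ap_ar(a)\log r(a)$. Both are smooth in $(p,\Delta)$ on the *closed* simplex. Let $\Delta^\circ$ be the result of running the flow of $J_h$ in $\Delta$ for time $T$. Define
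$$b^n(p)=\mathbb E\Delta^\circ,\qquad v^n(p)=\mathbb E|\Delta^\circ|^2.$$

We call a vector field $b$ on the closed simplex *admissible* if it is $\frac12$-Hölder, is permutation equivariant, satisfies $\sum_ab_a=0$, and has $b_a(p)=0$ whenever $p_a=0$. A scalar function is admissible if it is $\frac12$-Hölder, symmetric, and zero at the vertices.

**Lemma B.1.** *The local flows are uniformly bounded, and $b^n$ and $v^n$ are admissible.*

*Proof.* With clipping, $J_h(\Delta)-J_h(0)\le\varepsilon$, so (5) gives $|\Delta|^2\le T\varepsilon$. Without clipping, $J_h(\Delta)-J_h(0)\le e^{\sqrt2}-1<4$ on the unit ball. By (5), the flow cannot leave that ball before time $\frac14$.

Fix the sampled tokens and the advantages, and let $\Delta,\tilde\Delta$ be the flows for $p,\tilde p$. On a bounded set the two objectives are uniformly semiconcave and differ by at most $C|p-\tilde p|$. Adding their supergradient inequalities gives
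$$\tfrac{d}{ds}|\Delta-\tilde\Delta|^2\le C|\Delta-\tilde\Delta|^2+C|p-\tilde p|.$$
Gronwall's inequality yields the Hölder bound. Averaging preserves it, since the sampling probabilities are polynomials in $p$.

Adding a constant to $\Delta$ leaves $J_h$ unchanged, so $\sum_a\Delta^\circ_a=0$. A token with $p_a=0$ is never sampled and does not affect $J_h$, so $\Delta^\circ_a=0$. Together these give $\Delta^\circ=0$ at the vertices. Equivariance is immediate. ∎

The next lemma reduces every vocabulary size to two tokens. Let $\sigma$ be the logistic function and $p^\delta=(\sigma(\delta),\sigma(-\delta),0,\dots,0)$. Write $z=RX^u$ and $p=\mathrm{softmax}(z)$.

**Lemma B.2.** *For admissible $b$ and $v$, set $\Psi_b=\int_0^\infty\delta\,b_1(p^\delta)\,d\delta$ and $V_v=\int_0^\infty v(p^\delta)\,d\delta$. Uniformly over $|u|\le1$ and $R\ge1$,*
$$\mathbb E\,v(p)=\frac{V_v\,\rho}R+O(R^{-2}),\qquad \mathbb E\langle b(p),z\rangle=\frac{\Psi_b\,\rho}R+O(R^{-2}),\tag{6}$$
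$$\mathbb E\sum_ab_a(p)\xi_a=\frac{\Psi_b}{R^2}\big[\rho u-(I-uu^\top)\nabla\rho\big]+O(|u|R^{-3}).\tag{7}$$
*The bracket in (7) is $O(|u|)$.*

*Proof.* **Densities.** Given $\zeta$, the vector $X^u$ has a Gaussian density $n_\zeta$ with covariance $s^2I$, where $s^2=1-(1-\nu^2)|u|^2\ge\nu^2$. Its unconditional density is $f=\mathbb E\,n_\zeta$. Define
$$M_a(x)=\mathbb E[\xi_a\mid X^u=x]f(x)=\mathbb E\big[\big(\zeta_a+\nu^2s^{-2}(x_a-\langle u,\zeta_a\rangle)u\big)n_\zeta(x)\big].$$
Since $\zeta$ has all moments, $f$, $M_a$ and all their derivatives in $(x,u)$ decay faster than any power of $|x|$, uniformly in $u$.

By symmetry we may integrate over the chamber $x_1>\dots>x_K$ and multiply by $K!$. The gap $y=x_1-x_2$ then has a positive density that is smooth in $(y,u)$, with bounded derivatives. In particular, $\rho$ is smooth and positive.

Put $\delta_a=R(x_1-x_a)$, with $\delta_3=\infty$ if $K=2$. Integrating first over the two leading gaps shows that, for $N>K$,
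$$\int_{x_1>\dots>x_K}e^{-\delta_3/4}(1+|x|)^{-N}dx=O(R^{-2}).\tag{8}$$

**Scalar expansions.** We have $|p-p^{\delta_2}|\le Ce^{-\delta_3}$, and admissibility gives $|b_a(p)|\le Ce^{-\delta_a/2}$. Since $\langle b,z\rangle=-\sum_{a\ge2}b_a\delta_a$, it follows that
$$v(p)=v(p^{\delta_2})+O(e^{-\delta_3/4}),\qquad\langle b(p),z\rangle=\delta_2b_1(p^{\delta_2})+O(e^{-\delta_3/4}).$$
The leading terms decay exponentially in $\delta_2=Ry$. Expanding the density of $y$ at zero and using (8) proves (6).

**Vector expansion.** The function $M_a$ is $M_1$ with coordinates $1$ and $a$ exchanged, and all the $M_a$ coincide at $u=0$. The mean value theorem, applied to $M_1(\cdot\,;u)-M_1(\cdot\,;0)$, gives
$$|M_a-M_1|\le C|u|R^{-1}\delta_a(1+\delta_a)^N(1+|x|)^{-N}.$$
Therefore
$$\sum_ab_aM_a=\sum_{a\ge2}b_a(M_a-M_1)=b_1(p^{\delta_2})(M_1-M_2)+O\big(|u|R^{-1}e^{-\delta_3/4}(1+|x|)^{-N}\big).$$
By (8), the error integrates to $O(|u|R^{-3})$. The leading term integrates to $\int_0^\infty b_1(p^{Ry})\psi(y)\,dy$, where
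$$\psi(y)=K!\int_{x_2>\dots>x_K}(M_1-M_2)(x_2+y,x_2,\dots,x_K)\,dx_2\cdots dx_K.$$
Here $\psi(0)=0$, and $\psi'$ and $\psi''$ are $O(|u|)$. Taylor's theorem proves (7) with $\psi'(0)$ in place of the bracket.

**Identifying $\psi'(0)$.** This vector does not depend on $b$, so it suffices to compute it for one field. Let $H$ be the Shannon entropy. Take $v=H$ and $b=-\nabla_zH$, that is, $b_a=p_a(\log p_a+H)$. Both are admissible. Integration by parts gives $\Psi_b=V_H=\pi^2/6$.

Put $\omega=\|\theta^\perp\|$ and $\mathcal E(m,\omega)=\mathbb EH(p)$. As $\lambda\to\infty$, the functions $\lambda\mathcal E(\lambda m,\lambda\omega)$ converge locally uniformly to $\frac{\pi^2}6\rho(u)/R$, by (6). Their $m$-gradients converge locally uniformly to $-\frac{\pi^2}6\psi'(0)/R^2$, by the previous step. Hence
$$\psi'(0)=-R^2\,\nabla_m\big(\rho(u)/R\big)=\rho u-(I-uu^\top)\nabla\rho.\qquad∎$$

**Proof of Lemma 2.2.** The features at a history are independent of the event that a rollout reaches it. Hence $\mathcal H=L\,\mathbb EH(p)$, and (6) gives the entropy formula.

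Applying (6) to $v=1-\max_ap_a$ shows that a rollout differs from the greedy response with probability $O(1/R)$. The greedy response is correct with probability $\alpha(u)^L$. A union bound over $k$ rollouts completes the proof. ∎

### B.2 Missing Proofs in §3

In this subsection $p=\sigma(\delta)$ and $q=1-p$, with $\delta>0$. Let $S$ be the total advantage of the rollouts that choose the leading token. Then
$$|S|\le G/2,\qquad \mathbb ES^2\le Gpq,\qquad \Pr(S\neq0)\le Gq.$$

Let $e$ be the change in the leading token's probability. The two ratios are $1+e/p$ and $1-e/q$. The surrogate part of (1) is therefore a concave, piecewise linear function $j(e)$, with slope $S/(Gpq)$ on $|e|<\varepsilon q$. If $S=0$, the flow does not move. Together with Lemma B.1, this shows that both integrals defining $\kappa$ converge. The denominator is positive because $D_\delta\ne0$ when $S\ne0$.

Flipping every reward negates the advantages. Since $\mathrm{clip}(2-r)=2-\mathrm{clip}(r)$ and $\sum_iA_i=0$, it replaces $j(e)$ by $j(-e)$. Pair each outcome having $S>0$ with its flip. The two values of $D_\delta$ are $D^+$ and $-D^-$, where $D^\pm$ is the value at time $T$ of
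$$\dot x=2\sigma'(\delta\pm x)\big[j'(e_\pm(x))-\beta x\big],\qquad x(0)=0,\qquad e_\pm(x)=|\sigma(\delta\pm x)-\sigma(\delta)|.\tag{9}$$
The flow stops when the bracket ceases to be positive. Thus
$$\mathbb ED_\delta=\mathbb E[D^+-D^-;S>0],\qquad \mathbb ED_\delta^2=\mathbb E[(D^+)^2+(D^-)^2;S>0].$$
For $x>0$ we have $\sigma'(\delta+x)<\sigma'(\delta-x)$, and hence $e_+(x)<e_-(x)$.

With clipping, the first kink $e=\varepsilon q$ is reached at
$$\ell^+=\log\frac{1+\varepsilon q/p}{1-\varepsilon},\qquad \ell^-=\log\frac{1+\varepsilon}{1-\varepsilon q/p}.$$
Both lie in $[\lambda_-,\lambda_++\lambda_-]$, and $\ell^\pm\to\lambda_\pm$ as $\delta\to\infty$. Let $P$ be the total positive advantage on the trailing token. Past the first kink, the negative advantages on that token are clipped, so
$$j'(e)\le\frac1G\Big(\frac Sp-\frac Pq\Big)\le1.\tag{10}$$

**Proof of Theorem 3.2, part 1.** Without clipping, $j'$ is constant. At every $x>0$ below their common equilibrium, the $+$ flow in (9) is strictly slower than the $-$ flow. Hence $D^+<D^-$ and $\kappa<0$.

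**Part 2.** As $T\to\infty$, $D^\pm$ increases to
$$D^\pm_\infty=\sup\{x\ge0:j'(e_\pm(x))>\beta x\}.$$
By (10), this is at most $\max\{\lambda_++\lambda_-,1/\beta\}$. Since $j'$ is nonincreasing and $e_+\le e_-$, we have $D_\infty^+\ge D_\infty^-$. By dominated convergence, it suffices to find one outcome for which this inequality is strict on an interval of $\delta$.

Take an outcome with a single trailing sample, of advantage $-S<0$. Then $j'=S/(Gp)$ on $(\varepsilon q,\varepsilon p)$, and $j'\le0$ beyond $\varepsilon p$.

- If $S/(G\beta)<\lambda_+$, let $\delta\to\infty$. Eventually $D^+_\infty\ge\ell^+\ge\lambda_+$, while $D^-_\infty\le\max\{\ell^-,S/(Gp\beta)\}<\lambda_+$.
- If $S/(G\beta)\ge\lambda_+$, let $\delta\to0$. The kink $e=\varepsilon p$ occurs at $x\to\lambda_++\lambda_-$, whereas $S/(Gp\beta)$ tends to a limit of at least $2\lambda_+$. Both flows therefore end at this kink, and $e_+<e_-$ gives $D^+_\infty>D^-_\infty$.

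**Part 3.** Let $\beta\ge1$, and write $\delta=\log\beta+y$. Within this part, put $t=S/(Gpq\beta)$. By concavity and (10), $D^\pm\le\min\{t,C\}$.

If $t<\lambda_-$, no kink is reached. Since $|(\log\sigma')'|\le1$, equation (9) then gives
$$D^\pm=t\big(1-\exp(-2\beta pqT\,e^{\vartheta_\pm})\big)\quad\text{for some }|\vartheta_\pm|\le t.$$
It follows that $|D^+-D^-|\le t^2$. Thus $|D^+-D^-|\le Ct^2$ for all $t$. The bounds on $S$ now yield
$$|\mathbb ED_\delta|+\mathbb ED_\delta^2\le C\min\{e^{\delta}\beta^{-2},e^{-\delta}\}=Ce^{-|y|}/\beta.\tag{11}$$

Fix $y$ and let $\beta\to\infty$. Exactly one trailing sample occurs with probability asymptotic to $Ge^{-y}/\beta$. Two or more occur with probability $O(\beta^{-2})$.

Suppose that the single trailing sample has advantage $A\ne0$. Put $a=|A|/G$, so that $a\ge G^{-3/2}$ and $t\to ae^y$. By (10), the flows cannot pass the first kink. So $D^\pm$ converges to $d_\pm(t)$, the value at time $T$ of
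$$\dot x=2ae^{\mp x}(1-x/t),\qquad x(0)=0,\qquad\text{stopped at }\lambda_\pm.$$
Dominated convergence, justified by (11), and the substitution $t=ae^y$ give
$$\frac\kappa{\log\beta}\to\frac{2\,\mathbb E\big[|A|\int_0^\infty(d_+-d_-)\,t^{-2}dt\big]}{\mathbb E\big[|A|\int_0^\infty(d_+^2+d_-^2)\,t^{-2}dt\big]}.$$

It remains to show that the numerator is positive. Put $M=(1-\varepsilon)T/(G^{3/2}\lambda_+)$, and suppose $M\ge1$. Since $e^{-x}\ge1-\varepsilon$ for $x\le\lambda_+$,
$$d_-\le\min\{\lambda_-,t\},\qquad d_+\ge\min\{\lambda_+,\ t(1-e^{-2M\lambda_+/t})\}.$$
The last minimum equals $\lambda_+$ for $t\ge2\lambda_+$. Also,
$$\int_0^\infty\big(\min\{\lambda_+,t\}-\min\{\lambda_-,t\}\big)\,t^{-2}dt=\log(\lambda_+/\lambda_-).$$
Therefore
$$\int_0^\infty\frac{d_+-d_-}{t^2}\,dt\ \ge\ \log\frac{\lambda_+}{\lambda_-}-\int_0^{2\lambda_+}e^{-2M\lambda_+/t}\,\frac{dt}t\ \ge\ \log\frac{\lambda_+}{\lambda_-}-e^{-M}.$$
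This is positive for large $T$. It is also positive for small $\varepsilon$, because then $\log(\lambda_+/\lambda_-)\sim\varepsilon$ and $M=\Theta(1/\varepsilon)$.

**Part 4.** Here constants depend only on $\varepsilon$. Put $Y=TS/G=SG^{-1/4}$. Before the first kink, the speed in (9) is within constant factors of $S/G$. So there are constants $c_1,c_2>0$ such that the kink is reached if $Y\ge c_2$, and is not reached if $Y\le c_1$. In the latter case $D^\pm\le CY$. By (10), the flow cannot pass the kink if $S\le P$.

Call an outcome *exceptional* if $Y>c_1$ and $S>P$. Condition on the tokens, and let $n\ge1$ be the number of trailing samples. Outside an event of probability $2e^{-cG}$, the mean reward lies in $[0.45,0.55]$. Then all $|A_i|\le2$, and their ratios are at most $11/9$.

The negative advantage on the trailing token has total size $S+P$. An exceptional outcome therefore requires $n\ge c_1G^{1/4}/2$, and more than $60\%$ of the trailing samples must be unrewarded. By Hoeffding's inequality and $\Pr(n\ge1)\le Gq$, exceptional outcomes have probability at most $CGq\,e^{-cG^{1/4}}$. Since (5) gives $D_\delta^2\le2T\varepsilon$, they contribute $o(1)$ to both integrals.

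All other outcomes have $D^\pm\le C\min\{1,Y\}$. They contribute at most $C\min\{1,G^{1/4}e^{-\delta/2}\}$ to $|\mathbb ED_\delta|+\mathbb ED_\delta^2$. The range $\delta>\frac12\log G$ thus contributes $O(\log G)$ to the numerator of $\kappa$ and $O(1)$ to its denominator.

Now let $\delta=v\log G$ with $0<v<\frac12$. Given rewards with mean in $[0.45,0.55]$, $S$ is a sum of independent, centered, bounded terms. Its variance is $Gpq\sim G^{1-v}$, so the central limit theorem gives $|Y|\to\infty$ in probability. Hence
$$\mathbb ED_\delta\to\tfrac12(\lambda_+-\lambda_-),\qquad \mathbb ED_\delta^2\to\tfrac12(\lambda_+^2+\lambda_-^2).$$
By bounded convergence in $v$, the numerator of $\kappa$ is asymptotic to $\frac18(\lambda_+-\lambda_-)\log^2G$. The denominator is asymptotic to $\frac14(\lambda_+^2+\lambda_-^2)\log G$. ∎

### B.3 Missing Proofs in §4

**Proof of Theorem 4.1.** Let $N_n$ be the expected number of histories visited by exactly $n$ rollouts in one step. We show that the limit solves
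$$m'=\sum_{n=1}^GN_n\,\mathbb E\sum_ab^n_a(p)\xi_a,\qquad (R^2)'=\sum_{n=1}^GN_n\,\mathbb E\big[2\langle b^n(p),z\rangle+v^n(p)\big].\tag{12}$$

*The differential equation.* Each $N_n$ is a polynomial in moments of $p$. The density formulas in Lemma B.2 show that the right sides of (12) are smooth on $\{|m|<R\}$. With $\omega^2=R^2-|m|^2$, we have $|m'|\le C$ and
$$B\,\mathbb Ev^G(p)-C\omega\ \le\ (\omega^2)'\ \le\ C(1+\omega).$$
We also have $v^G>0$ in the interior of the simplex, because the initial gradient is nonzero with positive probability. So the solution neither blows up nor reaches $\omega=0$ in finite time.

*Decoupling the histories.* Let the rows of $\mathsf X$ be the features of all history–token pairs of the $B$ prompts. Their number does not depend on $d$. Put $W=\mathsf X\mathsf X^\top/d$.

The entries of $\sqrt d\,(W-I)$ have bounded moments of all orders. Hence $\|W-I\|\le d^{-1/4}$ except with probability $O(d^{-2})$. With probability tending to one, this bound holds at all $t_0d$ steps. We may therefore analyze the process that skips any step at which it fails.

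The inner flow has the form $\theta=\theta_{\rm old}+\mathsf X^\top U/d$. Its logit shifts are $\Delta=WU$, and $\dot U\in\partial_\Delta J(\Delta)$. The flow with $W=I$ splits over histories into the flows $\Delta^\circ$ of Lemma B.1. While $|\Delta-\Delta^\circ|\le1$, supergradients are bounded, and semiconcavity gives
$$\tfrac d{ds}|\Delta-\Delta^\circ|^2\le C|\Delta-\Delta^\circ|^2+C\|W-I\|^2.$$
For large $d$ it follows that $U=\Delta^\circ+O(d^{-1/4})$ at time $T$.

*Increments.* Let $Z=\mathsf X\theta_{\rm old}$. In one step, $m$ and $R^2$ change by
$$\frac1d\sum_{h,a}U_{h,a}\,\xi_a(h)\qquad\text{and}\qquad\frac1d\big(2\langle Z,U\rangle+\langle U,WU\rangle\big).$$
The set of visitors to $h$, the features at $h$, and the exchangeable advantage vector are independent. So $d$ times the conditional mean increment converges to the right side of (12), uniformly on compact sets.

The conditional second moments are $O(d^{-2})$. Stop the process when it leaves a compact neighborhood of the solution. By Doob's inequality, its martingale part is $O(d^{-1/2})$ in probability over $t_0d$ steps. Gronwall's inequality completes the proof. ∎

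**Proof of Theorem 4.2.** All rollouts are greedy except with probability $O(1/R)$. Hence $N_G=BL+O(1/R)$, and $N_n=O(1/R)$ for $n<G$.

At $p^\delta$ with $G$ visitors, $\Delta^\circ=(D_\delta/2,-D_\delta/2,0,\dots,0)$. The constants of Lemma B.2 for $(b^G,v^G)$ are therefore
$$\Psi=\tfrac12\int_0^\infty\delta\,\mathbb ED_\delta\,d\delta,\qquad V=\tfrac12\int_0^\infty\mathbb ED_\delta^2\,d\delta.$$
Thus $\kappa=2\Psi/V$ and $c_0=BLV/2$. Substituting (6) and (7) into (12) gives
$$m'=\frac{c_0\kappa}{R^2}\big[\rho u-(I-uu^\top)\nabla\rho\big]+O(|u|R^{-3}),\qquad\frac{R'}R=\frac{c_0(1+\kappa)\rho}{R^3}+O(R^{-4}).$$
Since $u'=m'/R-uR'/R$,
$$\frac{du}{d\tau}=-\kappa(I-uu^\top)\nabla\log\rho-u+O(|u|/R).\tag{13}$$
This is (3), because $(I-uu^\top)\nabla\big[-\frac12\log(1-|u|^2)\big]=u$.

*Part 1.* Choose $R_\star$ so that $d\log R/d\tau\ge(1+\kappa)/2$ for $R\ge R_\star$. Then $(R^3)'$ lies between two positive constants. Hence $R=\Theta(t^{1/3})$, and Lemma 2.2 gives the entropy rate. It also follows that $\tau\to\infty$ and $\int R^{-1}d\tau\le C/R_0$.

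*Part 2.* Put $y=1-|u|^2$. Equation (13) gives $dy/d\tau\ge2-Cy-C/R$. After enlarging $R_\star$, we get $y\ge\min\{y_0,c\}$ for all time, for some $c>0$. On this compact set,
$$\frac{dF}{d\tau}\le-y\,|\nabla F|^2+\frac{C'}R,\tag{14}$$
where $C'$ may depend on $u_0$ but not on $R_0$. Thus $\int|\nabla F|^2d\tau<\infty$. The integrand is uniformly continuous in $\tau$, so $\nabla F\to0$.

*Part 3.* Choose a closed ball around $u^\star$ that contains no other critical point, and on whose boundary $F>F(u^\star)+2\eta$ for some $\eta>0$. For large $R_0$, Gronwall's inequality shows that the trajectory enters this ball with $F<F(u^\star)+\eta$. By (14), $F$ can later increase by at most $O(1/R_0)<\eta$. The trajectory therefore stays in the ball, and part 2 applies.

*Part 4.* Let $a^*=\arg\max_aX_a^u$. The tie density is the sum over $a$ of the densities of $X^u_a-\max_{c\ne a}X^u_c$ at zero. Gaussian integration by parts in each $\bar g_a$ gives
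$$\mathbb E\,\bar g_{a^*}=\sqrt{1-|u|^2}\,\rho(u).\tag{15}$$
Hence
$$F=\kappa\log\mathbb E\bar g_{a^*}-\tfrac{1+\kappa}2\log(1-|u|^2).$$
Along a ray from the origin, $a^*$ maximizes $tx_a+\bar g_a$. Here $x_a=\langle u/|u|,\xi_a\rangle$ is fixed, and $t=|u|/\sqrt{1-|u|^2}$ increases.

Suppose that $i$ is optimal at $t$ and $j$ is optimal at $t'>t$. Then $x_j\ge x_i$, and so $\bar g_i-\bar g_j\ge t(x_j-x_i)\ge0$. Thus $\mathbb E\bar g_{a^*}$ is nonincreasing along rays. For $-1<\kappa\le0$, the radial derivative of $F$ is therefore positive at every $u\ne0$. Part 2 gives $u(t)\to0$. ∎

### B.4 Missing Proofs in §5

**Proof of Theorem 5.1.** Put $s^2=1-(1-\nu^2)u^2$. Given $y^\star=1$, the vector $X^u$ has the law of $s(w\mathbf e_1+\bar g)$. Let $Q(w)=\mathbb E\,\bar g_{\arg\max(w\mathbf e_1+\bar g)}$. As in (15), $\rho=Q(w)/s$.

The function $\mathbb E\max(w\mathbf e_1+\bar g)=w\mathsf A(w)+Q(w)$ has derivative $\mathsf A(w)$. Hence $Q'=-w\mathsf A'$. Since $Q(\infty)=0$, we obtain $Q'/Q=-w\chi$.

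Put $E_1=\mu^2+(1-\nu^2)w^2$ and $E_2=\mu^2-\nu^2w^2$. Then $s^2=\mu^2/E_1$ and $1-u^2=E_2/E_1$. Up to an additive constant,
$$2F=2\kappa\log Q+(1+\kappa)\log E_1-\log E_2.$$
Using $(1-\nu^2)E_2+\nu^2E_1=\mu^2$, we find
$$2\frac{dF}{d(w^2)}=\frac{\mu^2(1-\kappa\Gamma)}{E_1E_2},\qquad\frac{d(w^2)}{du}=\frac{2uE_1^2}{\mu^2}.$$
Thus $(1-u^2)F'(u)=u(1-\kappa\Gamma)$, and (3) gives (4). In particular, $u$ stays positive.

By Theorem 4.2, every limit point of $w(t)$ is zero or a root of $\kappa\Gamma=1$. For large $R_0$, equation (4) shows that a fixed level with $\kappa\Gamma\ne1$ can be crossed only in the direction given by the sign of $\kappa\Gamma-1$.

If $\kappa\Gamma(w_0)>1$, a root above $w_0$ exists, because $\Gamma(\mu/\nu)=0$. In either case of the theorem, if $w_\infty$ is a simple root, the trajectory is trapped between $w_0$ and a level just beyond $w_\infty$. If $w_\infty=0$, it is trapped in $(0,w_0]$. The only possible limit point is then $w_\infty$. ∎

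**Proof of Theorem 5.2.** For $\nu=1$ we have $w=\mu u$ and $\Gamma=\chi(w)(\mu^2-w^2)$, which is continuous and positive on $[0,\mu)$. Choose $w_1\in(0,\mu)$ with $\mathsf A(w_1)^L>\mathsf A(\mu)^L-\eta/2$. Then choose $\kappa_0$ so that $\kappa_0\Gamma\ge2$ on $[0,w_1]$. Enlarge $R_\star$ so that the error in (4) is at most $\frac12$.

A better-than-chance model has $u_0>0$. By (4), $d\log u/d\tau\ge\frac12$ whenever $w\le w_1$. So $w$ eventually exceeds $w_1$ and stays above it, while $R\to\infty$. Lemma 2.2 and Theorem 4.1 give the bound on pass@$1$.

Parts 4 and 3 of Theorem 3.2 supply the two families of hyperparameters. Without clipping, $\kappa<0$ by part 1. After enlarging $R_\star$ once more, (4) gives $d\log u/d\tau\le-\frac12$ whenever $R\ge R_\star$. ∎

**Proof of Corollary 5.3.** For $K=2$ we have $\mathsf A(w)=\mathcal N(w/\sqrt2)$, so $\chi\equiv\frac12$. In part 1, $\Gamma=\mu^2/2-x$. In part 2, $\Gamma=x(1-\nu^2-\nu^2x)$. Solve $\kappa\Gamma=1$ and apply Theorem 5.1. If the trajectory starts exactly at the stable root, apply part 3 of Theorem 4.2 instead. ∎

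**Proof of Proposition 5.4.** The differences $X^u_1-X^u_2$ and $\xi_{1,1}-\xi_{2,1}$ are jointly Gaussian with correlation $c$. This gives the formula for $\alpha$. Also $\rho\propto1/s$, so (13) yields, as $R\to\infty$,
$$\frac{d\log u_1}{d\tau}\to-1-\kappa f,\qquad\frac{d\log u_2}{d\tau}\to-1-\kappa f+\kappa(\Lambda-1)(1-f).$$
We have $d\log s=f\,d\log u_2$, which is read as zero when $u_2=0$. The limit for $c=u_1/s$ follows.

Apply (7) and the second formula of (6) to $b=-\nabla_zH$. They give expansions of $\nabla_m\mathcal H$ and of $\langle m,\nabla_m\mathcal H\rangle+\omega\,\partial_\omega\mathcal H$. These show that the entropy expansion in Lemma 2.2 may be differentiated once at any fixed $|u|<1$. Hence
$$\frac{d\log\mathcal H}{d\tau}=-\frac{d\log s}{d\tau}-(1+\kappa)+o(1)=-(1-f)(1+\kappa+\kappa\Lambda f)+o(1).\qquad∎$$
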